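# Sorted QuIC Embeddings Are Incomplete at Every Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

QuIC represents a graph by the sorted output distribution of a fixed quantum circuit. Miller and Lee introduced it with the claim that one repetition gives a complete isomorphism invariant under an irrational-angle condition. We show that this claim is false, and that no choice of angles or fixed number of repetitions repairs it. For every $r$ we construct two connected graphs whose statevectors are rearrangements of each other, by a single permutation that works for all angles and up to $r$ repetitions. Seven rounds of colour refinement distinguish the two graphs. They are very large: our bound on their order is triply exponential in a polynomial of $r$.

The sorted distributions remain equal under arbitrary degree-dependent single-qubit gates and single-qubit noise. The construction also refutes a conjecture of Beasley and Montanaro on IQP circuits. For fixed $r$, exponentially many non-isomorphic graphs can share one embedding, and isomorphism testing remains GI-complete on regular graphs promised to have equal embeddings.

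The truncated embedding already fails at hardware scale. At the published angles, with one noiseless repetition, two non-isomorphic 6-regular graphs on 34 vertices have exactly the same 459 largest probabilities.

## I. Introduction

A graph embedding is complete if it gives equal values to two graphs exactly when they are isomorphic. The output of a quantum circuit with one qubit per vertex is a plausible candidate. It consists of $2^n$ real numbers, while a graph has only $\binom n2$ bits, so there is no counting obstruction.

QuIC [1] sorts these numbers to remove the vertex labels. Corollary 4 of [1] asserts that the result is complete at one repetition, provided that $\theta_{\rm enc}<\pi$ and no angle parameter is a rational multiple of $\pi$. Its proof starts from a statement about labeled statevectors. It infers that distinct statevectors have distinct outcome distributions, and then that these remain distinct after sorting. Neither inference is justified. This leaves open whether the conclusion holds for another reason, perhaps at generic angles or with a few more repetitions.

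This paper shows that it does not. We build a graph from gadgets whose arrangement carries one parity bit. There are more gadgets than ways in which a measured gadget can act on the rest of the circuit. Consequently, for every measurement outcome, some two gadgets act identically. Exchanging them reverses the parity and leaves the amplitude unchanged. The exchanged pair depends on the outcome, and sorting erases this dependence.

### A. Contributions

**Exact collisions.**

1. For every $r$, a pair of graphs that colour refinement distinguishes, but whose sorted distributions agree for all angles and up to $r$ repetitions, even under single-qubit noise (Theorem 3).
2. A lower bound of $(\log\log\log n)^{1/2-o(1)}$ on the repetitions needed for completeness on $n$-vertex graphs, and a counterexample to Conjecture 6.5 of [2] (Corollary 4).
3. For fixed $r$, collision classes of exponential size, and a reduction of graph isomorphism to pairs of regular graphs with equal embeddings (Theorem 5).

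**Limits at hardware scale.**

4. For one noiseless repetition at the angles of [1], explicit 6-regular pairs with exponentially close embeddings. The smallest has 34 vertices and identical top-100 embeddings (Theorem 6).

## II. Related Work

The relevant earlier work concerns coincidences between partition functions and graph invariants obtained from quantum circuits.

### A. Graph Polynomials and Expressiveness

Colour refinement, or 1-WL, describes the distinguishing power of message-passing networks [3]. Cai, Fürer and Immerman (CFI) defeat every fixed level of the Weisfeiler–Leman hierarchy by hiding a parity bit among local gadgets [4].

Tutte's rotors give non-isomorphic graphs with equal Tutte polynomials [5]. Andrén and Markström used rotor-type constructions for the Ising partition function in a uniform field [6]; see also [7]. Such graphs have been used to test quantum annealers [8].

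### B. Quantum Circuits as Graph Invariants

Szegedy proposed QAOA energies as isomorphism invariants [9]. Beasley and Montanaro showed that, at suitable angles, labeled samples from IQP and QAOA circuits determine the graph [2]. They also considered the multiset of outcome probabilities of each Hamming weight for the IQP state

$$\prod_{uv\in E}e^{i\theta X_uX_v}|0^n\rangle. \tag{1}$$

This invariant separated every pair they tested. Their Conjecture 6.5 states that it separates any two non-isomorphic graphs of the same order for some $\theta$.

### C. Positioning This Work

The Ising constructions above match partition functions in a uniform field. Here every outcome imposes its own pattern of fields, and all $2^n$ partition functions must be matched. A fixed rotor does not suffice, because most patterns destroy its symmetry. Our main construction lets the outcome choose the switch.

We borrow the parity twist from [4], the three-terminal reflection of Appendix A from [5], [6], and the replacement of rooted subgraphs from Schwenk [10]. We also use the familiar principle that a colouring with fewer colours than points is preserved by an odd permutation, which appears in work on invariance groups of Boolean functions [11]. We know of no earlier collision of the sorted QuIC distribution that holds for all angles.

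## III. Circuit and Graph Construction

All graphs are finite, simple and undirected. We write $[t]=\{1,\dots,t\}$.

### A. Circuit Family

**Entangling layer.** For a graph $G=(V,E)$, let

$$D(\gamma)=\prod_{uv\in E}e^{-i\gamma Z_uZ_v/2}.$$

It multiplies a basis state $\sigma$ by $e^{-i\gamma|E|/2}e^{i\gamma\,\mathrm{cut}(\sigma)}$.

**Single-qubit layers.** A *degree-local circuit* with $r$ repetitions has the form

$$U(G)=W_rD(\gamma_r)\cdots W_1D(\gamma_1)W_0,\qquad W_\ell=\bigotimes_{v\in V}W_{\ell,\deg v}.$$

The $W_{\ell,k}$ are arbitrary single-qubit unitaries. They and the angles $\gamma_\ell$ may also depend on the multiset of degrees of $G$. QuIC is the case

$$W_{0,k}=R_X(\theta_{\rm enc}k/d_{\max}),\qquad \gamma_\ell=\theta_{\rm ent},\qquad W_{\ell,k}=R_X(\theta_{\rm mix})\quad(\ell\ge1).$$

In a *noisy* degree-local circuit, each $W_{\ell,k}$ is replaced by an arbitrary single-qubit channel $\Lambda_{\ell,k}$. The entangling layers remain exact.

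**Output.** The circuit acts on $|0^n\rangle$ and is measured in the computational basis. We write $p_G$ for the outcome distribution and $\tilde p(G)$ for its non-increasing rearrangement.

### B. The Untwisted and Twisted Graphs

Fix $d\ge1$. Put $s=2d$, and let $t$ be the least positive integer such that

$$2^t\ge 32d^2(t+1)^{2d+3}. \tag{2}$$

Thus $t=O(d\log 2d)$.

A *piece* is a set $\pi=\{N_1,\dots,N_s\}$ of $s$ distinct subsets of $[t]$, listed in a fixed order. There are $P=\binom{2^t}{s}$ pieces. A *gadget* is any set of pieces, so there are $M=2^P$ gadgets. Number the gadgets once. Every bijection $\omega$ from the gadgets to $[M]$ then has a parity.

For $\varepsilon\in\{0,1\}$, the graph $L_\varepsilon$ has the following parts.

**Frame.** Each gadget $X$ has a *hub* $h_X$, *terminals* $b_{X,1},\dots,b_{X,t}$, and *ports* $w_{X,1},\dots,w_{X,M}$. Its terminals and ports are adjacent to its hub. One further vertex, the *root*, is adjacent to every hub.

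**Piece vertices.** For each gadget $X$ and each $\pi=\{N_1,\dots,N_s\}\in X$, add a new clique on $s$ vertices. Join its $i$th vertex to $h_X$ and to the terminals $b_{X,j}$ with $j\in N_i$. This vertex has degree $s+|N_i|$.

**Selectors.** For each bijection $\omega$ of parity $\varepsilon$, add a vertex $z_\omega$ adjacent to $w_{X,\omega(X)}$ for every gadget $X$.

**Tags.** Attach one new leaf to each hub, $1+j$ leaves to $b_{X,j}$, and $1+t+i$ leaves to $w_{X,i}$.

Both graphs are connected, and they have the same order. They differ only in their selectors.

## IV. Mathematical Properties of the Circuit

Complete proofs of the results in this section appear in Appendix B.

### A. Path-Sum Equivalence

We first replace the angles by indeterminates. Let $\Omega=\{0,1\}^d$, and call its elements *histories*. Introduce indeterminates $q_1,\dots,q_d$ and $a(k,\xi,\alpha)$, for $k\ge0$, $\xi\in\{0,1\}$ and $\alpha\in\Omega$. Put

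$$J(\alpha,\beta)=\prod_{\ell=1}^d q_\ell^{\,\alpha_\ell\oplus\beta_\ell}.$$

For an outcome $x\in\{0,1\}^V$, define

$$Z_G(x)=\sum_{\sigma\in\Omega^V}\ \prod_{v\in V}a(\deg v,x_v,\sigma_v)\prod_{uv\in E}J(\sigma_u,\sigma_v). \tag{3}$$

Write $G\sim_dH$ if there is a bijection $\Phi$ between their outcomes with $Z_G(x)=Z_H(\Phi(x))$ for every $x$. This is an equivalence relation. It is preserved by disjoint unions, since (3) factors over components.

**Lemma 1 (Transfer to circuits).** *Suppose that $G\sim_{2r}H$ by $\Phi$. Then $\Phi$ preserves Hamming weight, and $G$ and $H$ have the same multiset of degrees. Every degree-local circuit with at most $r$ repetitions satisfies*

$$\langle x|U(G)|0^n\rangle=\langle\Phi(x)|U(H)|0^n\rangle\quad\text{for all }x.$$

*Every noisy degree-local circuit with at most $r$ repetitions satisfies $p_G(x)=p_H(\Phi(x))$ for all $x$.*

### B. Incompleteness

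The construction rests on a counting lemma. A *colouring* of a gadget $X$ is a map $c:X\to\{0,1\}^s$, which records the outcome bits on its piece vertices. Let $B=(B_1,\dots,B_t)\in\Omega^t$ be an assignment of histories to its terminals. The *profile* of a piece $\pi\in X$ at $B$ consists of

- its colour $c(\pi)$;
- the sizes $|N_i|$, for $i\in[s]$;
- the counts $\Gamma_{i\ell}=|\{j\in N_i:(B_j)_\ell=1\}|$, for $i\in[s]$ and $\ell\in[d]$.

The *signature* of $(X,c)$ records, for every $B$, the multiset of profiles of its pieces at $B$.

**Lemma 2 (Signature collision).** *However the $M$ gadgets are coloured, two distinct gadgets have the same signature.*

*Proof.* There are $2^{dt}$ choices of $B$ and at most $2^s(t+1)^{s(d+1)}$ profiles. A signature is therefore specified by

$$K=2^{dt}\,4^d\,(t+1)^{2d(d+1)}$$

integers between $0$ and $P$. We have $P+1\le2^{st}$ and $st=2dt\le(2t)^d$. By (2),

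$$K\log_2(P+1)\le\big[8t\,2^t(t+1)^{2d+2}\big]^d<\Big[\frac{2^{2t}}{4d^2}\Big]^d=\Big(\frac{2^t}{s}\Big)^s\le P.$$

So the number of signatures is at most $(P+1)^K<2^P=M$. ∎

**Theorem 3 (Incompleteness at every fixed depth).** *Let $r\ge1$, and construct $L_0$ and $L_1$ with $d=2r$. Then:*

1. *$L_0\sim_{2r}L_1$. In particular, $\tilde p(L_0)=\tilde p(L_1)$ for every degree-local circuit, ideal or noisy, with at most $r$ repetitions.*
2. *Seven rounds of colour refinement distinguish $L_0$ from $L_1$.*
3. *Their order $n$ satisfies $\log_2\log_2\log_2n=O(r^2\log2r)$.*

*Proof sketch.* An outcome colours all the gadgets, and Lemma 2 supplies two with the same signature. After summing over the histories of their piece vertices, these two gadgets contribute the same function of their hub and terminal histories. We may therefore exchange their frames. This sends even selectors to odd ones. The bits on the piece vertices have not moved, so the operation is invertible. Colour refinement, on the other hand, reads the tags, identifies each gadget, and then identifies each selector. The details are in Appendices B.2 and B.3.

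**Corollary 4 (Consequences for completeness).**

1. *For every choice of angles and every fixed number of repetitions, the sorted QuIC distribution is incomplete. It does not even refine 1-WL.*
2. *If a degree-local circuit with $r$ repetitions has a sorted distribution that is complete on $n$-vertex graphs, then $r\ge(\log\log\log n)^{1/2-o(1)}$ as $n\to\infty$.*
3. *There are two connected non-isomorphic graphs for which the state (1) has the same multiset of probabilities at every Hamming weight and every $\theta$.*

*Proof.* Part 1 follows directly from Theorem 3. For part 2, add isolated vertices to $L_0$ and $L_1$. This gives a collision at every order $n$ with $\log\log\log n\ge Cr^2\log2r$, for an absolute constant $C$. For part 3, the state (1) equals $\mathsf H^{\otimes n}D(-2\theta)\mathsf H^{\otimes n}|0^n\rangle$, where $\mathsf H$ is the Hadamard gate. Apply Theorem 3 and Lemma 1 with $r=1$. ∎

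### C. Structure of the Collision Classes

The equivalence of $L_0$ and $L_1$ persists when an arbitrary graph is attached at the root. Each copy can thus store one bit that the embedding cannot read, and enough copies can store an entire graph.

**Theorem 5 (Large collision classes).** *Fix $r\ge1$.*

1. *For infinitely many $n$, there are $2^{\Omega_r(n)}$ pairwise non-isomorphic connected graphs on $n$ vertices that are all $\sim_{2r}$-equivalent.*
2. *There is a polynomial-time map $F\mapsto F^*$, from graphs on at least three vertices to connected regular graphs, with the following properties. We have $F_1^*\cong F_2^*$ if and only if $F_1\cong F_2$. We have $F_1^*\sim_{2r}F_2^*$ whenever $F_1$ and $F_2$ have the same order.*

Isomorphism testing is therefore GI-complete even for regular graphs promised to have equal embeddings at all angles and up to $r$ repetitions. Replacing the degree encoder by a message-passing encoder would not help. Starting from constant features, such an encoder gives the same output at every vertex of these graphs.

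## V. Head Truncation and Finite Shots

The practical pipeline of [1] keeps the 100 largest probabilities. Its selected angles are $\theta_{\rm enc}=2.875$, $\theta_{\rm ent}=2.0$ and $\theta_{\rm mix}=0.1$. To defeat this pipeline, it is enough to match the likely outcomes. Much smaller graphs do so.

**Theorem 6 (Explicit regular pairs).** *For every even $m\ge4$, there are non-isomorphic connected 6-regular graphs $R_+$ and $R_-$ on $17m/2$ vertices with the following properties. Consider noiseless QuIC with one repetition, $\theta_{\rm enc}=2.875$, $\theta_{\rm mix}=0.1$ and any $\theta_{\rm ent}$.*

1. *We have $\|\tilde p(R_+)-\tilde p(R_-)\|_1\le2\cdot5^{-m}$.*
2. *The laws of their sorted $N$-shot histograms have total variation distance at most $N5^{-m}$.*
3. *For $m=4$, where the graphs have 34 vertices, the first 459 entries of $\tilde p(R_+)$ and $\tilde p(R_-)$ are equal.*

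*Proof sketch.* The graphs are rings of $m$ six-vertex couplers, and twisting any one coupler changes one graph into the other. A twist has no effect on an outcome that is all ones on that coupler. Every unmatched outcome therefore contains a zero in each coupler, and such outcomes are unlikely. Appendices A and B.5 give the construction and the estimates.

For example, $m=8$ gives 68 qubits. Given the sorted histogram of $2^{15}$ shots from one of the two graphs, chosen uniformly, no test identifies the graph with probability above $0.55$.

## VI. Discussion

The information is lost in sorting. As labeled vectors, the states of $L_0$ and $L_1$ can differ, and our results do not contradict labeled reconstruction [1], [2]. They contain the same amplitudes, however, so no symmetric function of those amplitudes separates them. Varying the angles does not help, because one permutation works for all angles.

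**Limitations.** The graphs in Theorems 3 and 5 are far too large to run, and their degrees grow with $r$. The lower bound on repetitions grows extremely slowly. We do not give one pair that collides at all depths, so the QAOA conjectures of [2], [9], which let the depth depend on the graphs, are not refuted. Our noise model excludes two-qubit errors and transpilation. Theorem 6 concerns one repetition, whereas [1] prefers two in practice, and it does not assert equality of the full sorted distributions.

**Future work.** The main open question is whether some polynomial number of repetitions gives completeness. It would also be useful to find the smallest exact collision, and to decide whether the embedding is complete at generic angles on trees or cubic graphs.

## VII. Conclusion

No choice of angles and no fixed number of repetitions makes the sorted QuIC distribution a complete invariant. It can merge graphs that colour refinement separates, and its collision classes can be exponentially large. With one repetition at the published angles, its top-100 truncation has an exact collision on 34 qubits.

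## Appendix A. Ring Construction Details

### A.1 Coupler Construction

Let $m\ge4$ be even. Arrange $m/2$ triangles and $m/2$ non-adjacent pairs of vertices alternately around a ring. Write the vertices of a triangle $T$ as $T_j$, $j\in\mathbb Z_3$, and those of a pair $S$ as $S_e$, $e\in\{\pm1\}$.

Between each consecutive triangle $T$ and pair $S$, place a *coupler* $C$ with a sign $\eta_C\in\{\pm1\}$. It has six new vertices $u_{j,e}$, and $u_{j,e}$ is adjacent to $T_j$ and $S_e$. All pairs of vertices within the coupler are adjacent, except the three pairs

$$\{u_{j,e},\,u_{j+e\eta_C,\,-e}\}.$$

The resulting graph $R(\eta)$ is connected and 6-regular, and has $6m+5m/2=17m/2$ vertices.

### A.2 Twisting

**Lemma 7 (Twist parity).** *We have $R(\eta)\cong R(\eta')$ if and only if $\prod_C\eta_C=\prod_C\eta'_C$. When this holds, some isomorphism fixes every coupler setwise.*

*Proof.* The vertices $T_j$, $S_e$ and $u_{j,e}$ lie in exactly 3, 6 and 7 triangles of the graph, respectively. An isomorphism therefore preserves these three types. It permutes the couplers and the ring triangles, which are the components induced by their types. It also permutes the pairs, since each pair is the set of neighbours of that type of a coupler.

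On each ring triangle it acts as $j\mapsto\lambda_Tj+\text{const}$, and on each pair as $e\mapsto\lambda_Se$, where $\lambda_T,\lambda_S\in\{\pm1\}$. This determines its action on the couplers. The image of the coupler $C$ between $T$ and $S$ has sign $\lambda_T\lambda_S\eta_C$. Each $\lambda$ occurs in two couplers, so the product of the signs is preserved.

Conversely, applying $j\mapsto-j$ to one triangle and its two couplers reverses the signs of those couplers. Applying $e\mapsto-e$ to one pair and its two couplers does the same. These operations fix every coupler setwise and generate all changes of an even number of signs. ∎

Fix graphs $R_+$ and $R_-$ with sign products $+1$ and $-1$.

## Appendix B. Mathematical Proofs

### B.1 Transfer to Circuits

*Proof of Lemma 1.* In (3), set every $q_\ell=1$ and set $a(k,\xi,\alpha)=a_{k,\xi}$. This gives $2^{d|V|}\prod_v a_{\deg v,x_v}$. Hence $x$ and $\Phi(x)$ have the same multiset of pairs (degree, bit). This proves the claims about degrees and Hamming weight. It also shows that the two graphs use the same gates and have equally many edges.

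By adding identity layers, we may assume that an ideal circuit has exactly $d=2r$ repetitions. Insert the computational basis at every entangling layer. The amplitude of $x$ is $e^{-i|E|\sum_\ell\gamma_\ell/2}$ times (3), evaluated at

$$q_\ell=e^{i\gamma_\ell},\qquad a(k,\xi,\alpha)=\prod_{\ell=0}^{d}\langle\alpha_{\ell+1}|W_{\ell,k}|\alpha_\ell\rangle,$$

where $\alpha_0=0$ and $\alpha_{d+1}=\xi$.

For a noisy circuit, assume exactly $r$ repetitions and expand the density matrix. A history is now a pair $(\alpha,\beta)\in\{0,1\}^r\times\{0,1\}^r$. Set the variables $q$ belonging to $\alpha_\ell$ and $\beta_\ell$ to $e^{i\gamma_\ell}$ and $e^{-i\gamma_\ell}$, respectively, and set

$$a(k,\xi,(\alpha,\beta))=\prod_{\ell=0}^r\langle\alpha_{\ell+1}|\,\Lambda_{\ell,k}\big(|\alpha_\ell\rangle\langle\beta_\ell|\big)\,|\beta_{\ell+1}\rangle,$$

where $\alpha_0=\beta_0=0$ and $\alpha_{r+1}=\beta_{r+1}=\xi$. Then (3) equals $p_G(x)$. In both cases, the same substitution applies to $G$ and $H$. ∎

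### B.2 Switching Two Gadgets

We prove a rooted form of the equivalence in Theorem 3.

**Lemma 8 (Switching).** *Take any graph with a specified vertex, and let $G_\varepsilon$ be obtained by identifying that vertex with the root of a new copy of $L_\varepsilon$. Then $G_0\sim_dG_1$.*

*Proof.* Let $I$ be the set of piece vertices of this copy, which is the same in both graphs. Let $O_\varepsilon=V(G_\varepsilon)\setminus I$.

*The bijection.* The restriction $x|_I$ of an outcome colours every gadget. By Lemma 2, two distinct gadgets have equal signatures. Let $\{X,Y\}$ be the first such pair in a fixed ordering of pairs. It depends only on $x|_I$.

Define $\tau:O_0\to O_1$ as follows. It exchanges the hubs, terminals and ports of $X$ and $Y$, preserving their indices, and exchanges the corresponding leaves. It sends $z_\omega$ to $z_{\omega\circ(X\,Y)}$, and it fixes all other vertices. Composition with a transposition reverses parity, so $\tau$ is an isomorphism from $G_0[O_0]$ to $G_1[O_1]$.

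The map $\tau$ also preserves degrees in the full graphs. Only hubs and terminals have neighbours in $I$. The hub $h_X$ has $s|X|$ of them, and the signature determines $|X|$. To count those of $b_{X,j}$, choose $B$ with $(B_j)_1=1$ and all other entries zero. The count is then the sum of $\Gamma_{i1}$ over all $i$ and all pieces of $X$, which the signature also determines.

Let $\Phi(x)$ equal $x$ on $I$ and $x\circ\tau^{-1}$ on $O_1$. For each fixed value of $x|_I$, this merely permutes the remaining coordinates. Thus $\Phi$ is a bijection.

*Equality of path sums.* Fix histories on $O_0$, and transport them to $O_1$ by $\tau$. The factors of (3) from vertices and edges within $O_0$ equal those within $O_1$.

The remaining sum, over histories on $I$, factors over the piece cliques. Suppose that a piece $\pi$ has colour $(c_1,\dots,c_s)$, hub history $\beta$, and terminal histories $B$. Its factor is

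$$\sum_{\alpha_1,\dots,\alpha_s\in\Omega}\ \prod_{i<i'}J(\alpha_i,\alpha_{i'})\ \prod_{i=1}^s\Big[a(s+|N_i|,c_i,\alpha_i)\,J(\alpha_i,\beta)\prod_{j\in N_i}J(\alpha_i,B_j)\Big].$$

In $\prod_{j\in N_i}J(\alpha_i,B_j)$, the exponent of $q_\ell$ is $\Gamma_{i\ell}$ if $(\alpha_i)_\ell=0$, and $|N_i|-\Gamma_{i\ell}$ otherwise. The factor of the piece therefore depends only on $\beta$ and its profile at $B$.

Consequently, the product $g_X(\beta,B)$ of these factors over the pieces of $X$ is a function determined by the signature. In particular, $g_X=g_Y$.

Let $(\beta^X,B^X)$ and $(\beta^Y,B^Y)$ be the fixed hub and terminal histories of the two gadgets in $G_0$. Their contributions in $G_0$ and $G_1$ are, respectively,

$$g_X(\beta^X,B^X)\,g_Y(\beta^Y,B^Y)\qquad\text{and}\qquad g_X(\beta^Y,B^Y)\,g_Y(\beta^X,B^X).$$

These are equal. Every other gadget contributes the same factor in both graphs. Summing over the histories on $O_0$ gives $Z_{G_0}(x)=Z_{G_1}(\Phi(x))$. ∎

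### B.3 Separation and Size

*Proof of Theorem 3.* Part 1 follows from Lemma 8, applied to a one-vertex graph, and Lemma 1.

For part 2, run colour refinement on both graphs from a uniform colouring. The tag leaves are the only vertices of degree one. Successive rounds determine the following information.

| Round | Information determined by a vertex's colour |
|---|---|
| 1 | Whether it is a leaf. |
| 2 | Its number of adjacent leaves. This identifies hubs, terminals and ports, and the indices of terminals and ports. |
| 3 | For the other non-leaves, the number of adjacent hubs: one for piece vertices, zero for selectors, and $M$ for the root. For a piece vertex, also its set $N_i$. |
| 4 | For a piece vertex, its piece $\pi$. |
| 5 | For a hub $h_X$, the gadget $X$. |
| 6 | For a port $w_{X,i}$, the pair $(X,i)$. |
| 7 | For a selector $z_\omega$, the bijection $\omega$. |

No bijection $\omega$ occurs in both graphs, so their colour histograms differ after round 7.

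For part 3, there are $M!/2$ selectors. Since $t+2\le M$ and $sP\le M$, there are at most $5M^3+1$ other vertices. Hence $n\le M^M$, and

$$\log_2\log_2n\le P+\log_2P\le2P\le2^{st}.$$

Finally, $st=O(r^2\log2r)$. ∎

### B.4 Large Collision Classes

*Proof of Theorem 5.* Put $d=2r$.

*Storing a graph.* Let $F$ be a graph on $[m]$, where $m\ge3$. Start with $m$ *base vertices*, with no edges between them. For every pair $\{i,j\}$, add a copy of $L_1$ if $ij\in E(F)$, and a copy of $L_0$ otherwise. Join its root to $i$ and $j$. Call the resulting connected graph $\widehat F$.

Applying Lemma 8 to one copy at a time shows that all the graphs $\widehat F$ with the same $m$ are $\sim_d$-equivalent.

In $\widehat F$, the hubs are the vertices adjacent to exactly one leaf. The roots are the vertices adjacent to at least two hubs. The base vertices are the neighbours of roots that are not hubs. An isomorphism $\widehat F_1\to\widehat F_2$ therefore permutes the base vertices and sends the copy on each pair to the copy on its image. Since $L_0\not\cong L_1$, it induces an isomorphism $F_1\to F_2$. The converse is clear.

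We obtain at least $2^{\binom m2}/m!$ isomorphism classes of order $m+\binom m2|V(L_0)|$. This proves part 1.

*Making it regular.* Let $G$ be connected of order $n$, and put $\Delta=2n+2$. Let $2G$ be two disjoint copies of $G$, and let $V_k$ be the set of vertices of degree $k$ in $2G$. Each $|V_k|$ is even and at most $2n$.

For each nonempty $V_k$, add a set $A_k$ of $\Delta-k$ new vertices, each adjacent to all of $V_k$. For each $y\in A_k$, add $(\Delta-|V_k|)/2\ge1$ copies of $K_{\Delta+1}$ with one edge removed. Join $y$ to both ends of each removed edge. Call the vertices of these copies *padding*. The resulting graph $G^{\rm reg}$ is connected and $\Delta$-regular.

Every padding vertex lies in a clique of size $\Delta$. A clique meeting $2G$ has at most $n+1$ vertices. A clique meeting some $A_k$ but not $2G$ has at most two. Thus the padding vertices are exactly those in cliques of size $\Delta$. Deleting them and their neighbours recovers $2G$. It follows that $G^{\rm reg}\cong H^{\rm reg}$ if and only if $G\cong H$.

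Now suppose that $G\sim_dH$. Then $2G\sim_d2H$, and the added vertices can be identified because the degree multisets agree. Fix the outcomes and histories on all added vertices. Apart from a common factor, the remaining path sums are $Z_{2G}$ and $Z_{2H}$ under the same substitution

$$a(k,\xi,\alpha)\ \longmapsto\ a(\Delta,\xi,\alpha)\prod_{y\in A_k}J(\alpha,\sigma_y).$$

The bijection for $2G\sim_d2H$, extended by the identity on the added bits, therefore shows that $G^{\rm reg}\sim_dH^{\rm reg}$.

Set $F^*=(\widehat F)^{\rm reg}$. For fixed $r$, this graph is computable in polynomial time. ∎

### B.5 Head Truncation and Finite Shots

*Proof of Theorem 6.* Use the graphs of Appendix A, which are non-isomorphic by Lemma 7. Put $\phi=\theta_{\rm enc}/2=1.4375$ and $\chi=\theta_{\rm mix}/2=0.05$. Since the graphs are regular, the amplitude of $x$ is, up to a common phase,

$$\sum_{\sigma\in\{0,1\}^V}e^{i\theta_{\rm ent}\mathrm{cut}(\sigma)}\prod_v\langle x_v|R_X(2\chi)|\sigma_v\rangle\langle\sigma_v|R_X(2\phi)|0\rangle. \tag{4}$$

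Call $x$ *good* if it is all ones on some coupler, and *bad* otherwise.

*Good outcomes can be matched.* Suppose that $x$ is all ones on a coupler $C$, and fix $\sigma$ outside $C$. Two vertices of the triangle attached to $C$ have the same value of $\sigma$. Let $\rho$ be the reflection of $\mathbb Z_3$ that exchanges their indices.

Permute the summation variables within $C$ by $u_{j,e}\mapsto u_{\rho(j),e}$. This preserves the vertex factors and the number of cut edges leaving $C$. It changes the internal edges of $C$ into those of the opposite sign. Hence reversing $\eta_C$ leaves (4) unchanged.

Order the couplers, and let $\mathcal G_C$ be the set of outcomes whose first all-ones coupler is $C$. By Lemma 7, the graph obtained from $R_+$ by reversing $\eta_C$ is isomorphic to $R_-$ by a map that fixes every coupler setwise. This map permutes $\mathcal G_C$. Combining these maps gives a permutation $\Psi$ of the good outcomes such that

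$$p_{R_+}(x)=p_{R_-}(\Psi(x)).$$

*Bad outcomes are unlikely.* Let $Q$ be any set of vertices. Projecting the state before the mixer onto $\sigma\in\{0,1\}^Q$ gives a vector of norm $\prod_{v\in Q}|\langle\sigma_v|R_X(2\phi)|0\rangle|$, because the entangler is diagonal and unitary. The triangle inequality now gives

$$\Pr[x|_Q=0]\le(\cos\phi\cos\chi+\sin\phi\sin\chi)^{2|Q|}\le30^{-|Q|}, \tag{5}$$

since $\cos^2(1.3875)<0.0333$.

A bad outcome has a zero in each of the $m$ couplers. Thus each bad outcome has probability at most $30^{-m}$. A union bound over the $6^m$ choices of one vertex per coupler bounds their total probability by $5^{-m}$.

Extend $\Psi$ by the identity on bad outcomes. Then $p_{R_+}$ and $p_{R_-}\circ\Psi$ have total variation distance at most $5^{-m}$. Sorting cannot increase $L_1$ distance, which proves part 1. The $N$-fold product distributions have total variation distance at most $N5^{-m}$. A sorted histogram is unchanged by renaming outcomes, which proves part 2.

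*The head consists of good outcomes.* Let $m=4$, and consider either graph. It has $\binom{34}2-102=459$ non-adjacent pairs $\{u,v\}$. For such a pair, let $x$ be zero exactly at $u$ and $v$. This outcome is good. We show that its probability exceeds $30^{-4}$.

The term $\sigma=x$ in (4) has modulus

$$\cos^{34}\!\chi\;\sin^{32}\!\phi\;\cos^2\!\phi>0.012.$$

Divide (4) by this term. Flipping $\sigma$ at $u$ or $v$ multiplies the modulus of a term by $\kappa$, and flipping it at any other vertex multiplies the modulus by $\delta$, where

$$\kappa=\tan\phi\tan\chi<0.374,\qquad\delta=\tan\chi/\tan\phi<0.0068.$$

Fix the set $A$ of flipped vertices among the other 32. Since $u$ and $v$ are non-adjacent, summing over their values gives

$$w(A)\,(1+\kappa\zeta_u(A))\,(1+\kappa\zeta_v(A)).$$

Here $w(\varnothing)=1$ and $|w(A)|=\delta^{|A|}$. The numbers $\zeta_u(A)$ and $\zeta_v(A)$ have modulus one and depend only on which neighbours of $u$ and $v$ lie in $A$.

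Among the 32 vertices, choose a set $A_0$ of 20 that are adjacent to neither $u$ nor $v$. For $A\subseteq A_0$, the last two factors are constant. The sum of these terms therefore has modulus at least $(1-\kappa)^2\big(2-(1+\delta)^{20}\big)$. Bounding the other terms in absolute value shows that the normalized sum has modulus at least

$$(1-\kappa)^2\big(2-(1+\delta)^{20}\big)-(1+\kappa)^2\big((1+\delta)^{32}-(1+\delta)^{20}\big).$$

This exceeds $0.626^2\cdot0.854-1.374^2\cdot0.098>0.14$. The amplitude of $x$ thus has modulus greater than $0.012\cdot0.14>1/900$, as required.

In each graph, at least 459 good outcomes are therefore more likely than every bad outcome. The good outcomes of the two graphs have the same multiset of probabilities, so the 459 largest probabilities agree. This proves part 3. ∎
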